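\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bt}{\bar\theta}

\begin{document}

\title{Expectation Propagation is the optimal smoothed gradient descent\\ for single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent, Gaussian Variational Bayes (VB) and Expectation Propagation (EP) are one iteration run with three different smoothing kernels (\citet{Dehaene16}). We ask whether the kernel changes what the iteration can learn, and whether the kernel of EP is the right one. We answer both questions for one-pass inference in a standard family of hard non-convex problems: single-index models in dimension $d$ with generative exponent $k\ge3$.

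With no smoothing, or with the smoothing of VB, a generic model with Lipschitz log-likelihood needs $d^{k-1-o(1)}$ observations, whatever the step sizes and kernel widths. One sweep of EP with spherical Gaussians and any damping factor $\eta<1$ recovers the hidden direction from $(1+o(1))n_\star/\eta$ observations. Here $n_\star$ is explicit, of order $d^{k/2}$ for odd $k$ and $d^{k/2}\log d$ for even $k$. No one-pass algorithm that works with inner products and linear combinations of $d^{o(1)}$ stored vectors succeeds with $(1-\varepsilon)n_\star$ observations. This covers every loss, step size and isotropic smoothing schedule. Landscape smoothing therefore has a sharp threshold, and lightly damped EP attains it, including the constant.
\end{abstract}

\citet{Dehaene16} showed that the EP update of \citet{Minka01} is a gradient step on a smoothed energy. The smoothing kernel is the hybrid distribution. VB uses the current Gaussian approximation as its kernel, and Newton's method uses a point mass. When the kernels are narrow the three methods have the same limiting dynamics (see also \citet{DB18}), and they differ in the fine accuracy of their answers (\citet{DB15}).

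We study the opposite situation. The dimension is large, the posterior is far from log-concave, and the difficulty is to locate its mass at all. The kernels are then wide. We first describe the model. We then show that the point mass and the Gaussian kernel are both slow, that the hybrid kernel is polynomially faster, and that no other choice improves on it. The main text gives the statements and the ideas. Complete proofs are in the appendix.

\section{The single-index posterior}

A hidden vector $v$ is uniform on the unit sphere of $\R^d$. Given $v$, we observe independent pairs $(x_t,y_t)$, $t=0,1,\dots$, with
\[
x_t\sim\N(0,I_d),\qquad y_t\sim f(\,\cdot\mid v\cdot x_t).
\]
The channel $f(y\mid z)$ is a known density with respect to some $\sigma$-finite measure. It stays fixed as $d\to\infty$. Write $\bt=\theta/|\theta|$, and likewise for other vectors. If we represent $v$ as $\bt$ with a standard Gaussian prior on $\theta$, the posterior is
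\[
p(\theta)\propto e^{-|\theta|^2/2}\prod_t f_t(\theta),\qquad f_t(\theta)=e^{-\phi_t(\theta)}=f(y_t\mid\bt\cdot x_t).
\]

Let $H_j$ be the orthonormal Hermite polynomials, let $z=v\cdot x$, and set
\[
\zeta_j(y)=\E[H_j(z)\mid y],\qquad \beta_j=\E\,\zeta_j(y)^2\in[0,1].
\]
The \emph{generative exponent} $k$ is the first $j\ge1$ with $\beta_j>0$ (\citet{DPLB24}). We assume throughout that $3\le k<\infty$. In this range $O(d)$ observations determine $v$, but statistical-query and low-degree lower bounds indicate that efficient algorithms need about $d^{k/2}$.

With $g$ a standard normal variable, define
\begin{equation}\label{eq:nstar}
F(s)=k\beta_k\,\E(s+g)^{k-1},\qquad n_\star=d^{k/2}\int_{1/\sqrt d}^{\infty}\frac{ds}{F(s)} .
\end{equation}
For odd $k$ the integral tends to a constant. For even $k$ it is asymptotic to $\log d/(2F'(0))$. For example,
\[
n_\star\sim\frac{\pi}{6\beta_3}\,d^{3/2}\quad(k=3),\qquad n_\star\sim\frac{1}{24\beta_4}\,d^2\log d\quad(k=4).
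\]
``With high probability'' will mean with probability tending to one as $d\to\infty$.

\section{Gaussian smoothing does not help}

Consider a single pass of smoothed gradient steps from a deterministic $m_0$:
\begin{equation}\label{eq:vb}
m_{t+1}=m_t-\gamma_t\,\E_{q_t}[\nabla\phi_t(\theta)],\qquad q_t=\N(m_t,\sigma_t^2I).
\end{equation}
For $\sigma_t=0$ this is stochastic gradient descent on the log-likelihood. For $\sigma_t>0$ it is the mean update of online VB with spherical Gaussians. We let $\gamma_t\in\R$ and $\sigma_t\ge0$ be arbitrary functions of the past, and we allow $m_t$ to be rescaled between steps. The iterates are assumed to be non-zero.

\begin{thm}\label{thm:vb}
Suppose that $\varphi(y,z)=-\log f(y\mid z)$ is $C^1$ in $z$ with $\partial_z\varphi$ uniformly bounded, and that $\varphi_1(y)=\E_g\,\partial_z\varphi(y,g)$ is not almost surely zero. For every $\varepsilon>0$, with high probability, iteration \eqref{eq:vb} satisfies
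\[
|\bar m_t\cdot v|\le d^{-1/2+\varepsilon}\qquad\text{for all }t\le d^{k-1-\varepsilon}.
\]
\end{thm}

Until that time the iterate is hardly better than a random guess. For unsmoothed descent, barriers at $d^{k-1}$ are due to \citet{BGJ21} and \citet{BS26}. Theorem~\ref{thm:vb} shows that the smoothing of VB does not remove the barrier.

The condition on $\varphi_1$ excludes an accidental cancellation, and it is what we mean by a generic model. It can hold for every $k$. Take $y=\pm1$ and $f(y\mid z)=(1+ay\,b(z))/2$, where $b=e^{z^2/2}b_0^{(k)}$ and $b_0\ge0$ is a smooth bump supported in $(1,2)$. Then $\E[b(g)g^j]$ vanishes for $j<k$ and not for $j=k$, so the generative exponent is $k$. Also $\varphi_1=a^2\E[g\,b(g)^2]/2+O(a^3)$, which is positive for small $a\neq0$.

\section{Hybrid smoothing finds the hidden direction}

During the first sweep of sequential EP, the cavity distribution is the current approximation. This sweep is also called assumed-density filtering (\citet{Opper98,Minka01}). We run it with spherical Gaussians and a damping factor $\eta\in(0,1)$:
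\begin{itemize}
\item Start from $q_0=\N(m_0,I)$, where $m_0$ is any fixed vector of length $\log d$. This small shift of the prior breaks the symmetry $\theta\to-\theta$ that some channels have.
\item For $t=0,1,\dots$:
\begin{enumerate}
\item Form the hybrid $h_t\propto q_tf_t$.
\item Let $q_{t+1}=\N(m_{t+1},\sigma_{t+1}^2I)$ have the same expectations of $\theta$ and $|\theta|^2$ as $(1-\eta)q_t+\eta h_t$.
\end{enumerate}
\item Stop at the first time $T$ at which $|m_T|\ge d^{1/4}\log d$.
\end{itemize}
A step costs $O(d)$ operations and a few three-dimensional integrals. No parameter depends on $k$ or on the channel.

The Stein relationships used by \citet{Dehaene16} turn this into a smoothed gradient descent that sets its own step size:
\begin{align}
m_{t+1}&=m_t+\eta\sigma_t^2\,\nabla_{m_t}\log\E_{q_t}[f_t]=m_t-\eta\sigma_t^2\,\E_{h_t}[\nabla\phi_t],\label{eq:mean}\\
\sigma_{t+1}^2&=\sigma_t^2-m_{t+1}\cdot(m_{t+1}-m_t)/d.\label{eq:var}
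\end{align}
The last expression in \eqref{eq:mean} requires a smooth channel, and our proofs do not use it. It shows that the mean update has the form \eqref{eq:vb}, with the kernel $q_t$ replaced by $h_t$.

\begin{thm}\label{thm:ep}
Fix any channel with $3\le k<\infty$, and fix $\eta\in(0,1)$ and $\varepsilon>0$. There is a constant $C$ such that, with high probability,
\[
T\le(1+\varepsilon)\frac{n_\star}{\eta}\qquad\text{and}\qquad(\bar m_T\cdot v)^2\ge1-\frac{C}{\log^2d}.
\]
\end{thm}

The channel need not be smooth, bounded or positive.

The two kernels differ because EP smooths $f_t$ and then takes a logarithm, whereas VB takes the logarithm first. The Hermite coefficients of $f(y\mid\cdot)$ of degrees $1$ to $k-1$ vanish. Those of $\log f(y\mid\cdot)$ generally do not, although they contribute no signal. A wide kernel suppresses high degrees most strongly. In VB the low-degree noise then dominates. In EP that noise is absent.

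The proof follows the signal $s_t=m_t\cdot v$ and the confidence $\rho_t=|m_t|^2/\sqrt d$. On the time scale $d^{k/2}$ they obey, to leading order, the same equation at two speeds:
\[
\dot s=\eta F(s),\qquad\dot\rho=\eta^2F(\rho).
\]
Its solutions blow up in finite time, and the integral in \eqref{eq:nstar} is the blow-up time. Damping ensures that the signal blows up before the confidence does.

\section{No other smoothing finds it sooner}

A \emph{span algorithm with $r$ registers} stores $r$ vectors of $\R^d$, initially deterministic. At time $t$ it is told $y_t$ and the Gram matrix of the $r+1$ vectors formed by the registers and $x_t$. It then overwrites the registers with $r$ linear combinations of these vectors. The coefficients may be arbitrary measurable, possibly random, functions of everything it has been told so far. Its computation and its scalar memory are unlimited.

Our EP sweep is a span algorithm with one register. So is online gradient descent with any loss and any isotropic kernel, with step sizes and widths that may even depend on the current observation. So are the spherical one-pass versions of the $\alpha$-hybrid iterations of \citet{Dehaene16}. More registers allow momentum, iterate averaging, small mini-batches, limited-memory quasi-Newton steps and interacting replicas.

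\begin{thm}\label{thm:lb}
Fix any channel with $3\le k<\infty$, fix $\varepsilon>0$, and let $r=d^{o(1)}$. There is a constant $C$ such that the following holds with high probability for any span algorithm with $r$ registers. At all times $t\le(1-\varepsilon)n_\star$, every unit vector $e$ in the span of the registers has $|e\cdot v|\le Cd^{-1/4}$.
\end{thm}

Theorems~\ref{thm:ep} and~\ref{thm:lb} describe an all-or-nothing transition. With $(1-\varepsilon)n_\star$ observations the best achievable overlap tends to $0$. With $(1+\varepsilon)n_\star$ observations it tends to $1$, and EP with $\eta$ close to $1$ achieves this. If $\eta\to1$ slowly enough, then $T/n_\star\to1$ in probability.

\section{What this changes}

\subsection{For Expectation Propagation}

The choice of kernel changes the amount of data needed by a factor $d^{k/2-1-o(1)}$. It also limits the common belief that EP behaves like VB whenever each factor has little influence. Here every EP step moves the mean by $o(1)$, yet the two methods are far apart. This is consistent with \citet{Dehaene16}, whose condition is that the hybrids approach $q_t$. Our hybrids are close to $q_t$ in the matched moments, but $f_t$ has fluctuations of order one under $q_t$.

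The idea that Bayesian updating gives the best online rule comes from statistical physics (\citet{KC92,Opper98,SW98}). The high-dimensional analyses there take a number of observations proportional to $d$. By Theorem~\ref{thm:lb}, such rules learn nothing on that scale when $k\ge3$. Our results show that the principle holds on the longer scale where learning starts.

\subsection{For landscape smoothing}

Smoothing was used to speed up tensor PCA by \citet{ADGM17} and \citet{BCR20}. The closest earlier result is that of \citet{DNGL23}. They reach $d^{k/2}$ observations, up to logarithmic factors, by online descent on a smoothed correlation loss. Their width and step size are tuned by hand, and their exponent is the information exponent, which a label transformation lowers to the generative exponent (\citet{DPLB24}). Other gradient methods for this problem are given by \citet{CWLYW26} and \citet{WDL26}. \citet{JKMS25} explain that the gain from smoothing comes from using $|x|$. \citet{DH24} prove lower bounds for general memory-bounded algorithms in related models, at the level of exponents. To our knowledge, no exact threshold was known for $k\ge3$. We obtain one, and we find that moment matching supplies an optimal loss, width and step size by itself.

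\subsection{Scope}

Our optimality statement concerns span algorithms. For even $k$, the batch estimator of \citet{DPLB24} needs only $O(d^{k/2})$ observations, so Theorem~\ref{thm:lb} shows that span algorithms must pay a factor $\log d$. We do not analyze full covariance matrices, repeated sweeps, the undamped case $\eta=1$, or the iteration after time $T$. Theorem~\ref{thm:ep} concerns the recovery of $v$, and makes no claim that $q_T$ is calibrated.

\appendix
\newpage
\section*{Appendix}

We put $N=d^{k/2}$, so that $N\lesssim n_\star\lesssim N\log d$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the channel and on fixed parameters. They never depend on $d$, on time or on the current state, and $o(1)$ terms are uniform in the same sense. We always take $d$ large. The polynomial $F$ has non-negative coefficients and contains exactly the powers $k-1,k-3,\dots$ In particular $F(\rho)\gtrsim\rho(1+\rho)^{k-2}$ for $\rho\ge0$.

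Let $\PP_v$ be the law of one observation $(x,y)$. Let $\PP_0$ be the law with the same marginals under which $x$ and $y$ are independent. The likelihood ratio is $L_v=\ell(y,v\cdot x)$, where $\ell(y,z)=f(y\mid z)/\E_gf(y\mid g)$ has Hermite coefficients $\zeta_j(y)$. For unit vectors $a\ne\pm b$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\E_v[\zeta_j(y)H_j(a\cdot x)]=\beta_j(a\cdot v)^j,\qquad
\E_0[L_aL_b]=K(a\cdot b),\qquad K(c)=1+\sum_{j\ge k}\beta_jc^j .
\end{equation}
The second identity appears in \citet{DPLB24}. For unbounded $\ell$ it follows by truncating $\ell$, since the truncated coefficients still have mean square at most $1$.

\section{What one observation reveals}

Let $E$ be a $d\times r$ matrix with orthonormal columns, where $r\le\sqrt d$. Write $x=EE^Tx+Ru$ with $R\ge0$ and $|u|=1$. Define
\[
\omega=(y,E^Tx,R),\qquad A=\E_0[L_v\mid\omega],\qquad B=\E_0[L_v\,u\cdot v\mid\omega].
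\]
Thus $\E_v[G]=\E_0[GA]$ and $\E_v[G\,u\cdot v]=\E_0[GB]$ for functions $G$ of $\omega$. Under both laws, $u$ is uniform on the unit sphere orthogonal to $E$. The law of $(\omega,u\cdot v)$ under $\PP_v$ depends only on $E^Tv$.

\begin{lem}\label{lem:proj}
If $\alpha=|E^Tv|\le1/2$, then
\[
\E_0(A-1)^2\lesssim(\alpha^2+d^{-1/2})^k,\qquad\E_0B^2\lesssim d^{-1}(\alpha^2+d^{-1/2})^{k-1}.
\]
If $\rho=\sqrt d\,\alpha^2$ is at most a fixed $M$, then $N\sqrt d\;\E_0B^2\le(1+o(1))F(\rho)+O(d^{-1/2})$.
\end{lem}

\begin{proof}
Let $v',v''$ be independent and uniform among the unit vectors with the same projection on $E$ as $v$. Let $v'_\perp$ be the component of $v'$ orthogonal to $E$. Averaging over rotations of $u$ is the same as averaging over rotations of $v$. Hence $A=\E_{v'}L_{v'}$ and $Bu=\E_{v'}[L_{v'}v'_\perp]$.

We have $c:=v'\cdot v''=\alpha^2+(1-\alpha^2)U$, where $U$ has density proportional to $(1-U^2)^{(d-r-3)/2}$. By \eqref{eq:mehler} and an integration by parts,
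\[
\E_0A^2=\E K(c),\qquad\E_0B^2=(1-\alpha^2)\E[UK(c)]=\frac{(1-\alpha^2)^2}{d-r-1}\,\E[(1-U^2)K'(c)].
\]
Since $\beta_j\le1$, we have $|K(c)-1|\le|c|^k/(1-|c|)$ and $|K'(c)-k\beta_kc^{k-1}|\lesssim|c|^k/(1-|c|)^2$. For every fixed $p$, $\|c\|_p\lesssim\alpha^2+d^{-1/2}$ and $\|(1-|c|)^{-1}\|_p\lesssim1$. This proves the first two bounds. For the last, expand $c^{k-1}$ by the binomial formula. Odd powers of $U$ contribute zero, and $\E U^i\le(d-r)^{-i/2}\E g^i$ for even $i$.
\end{proof}

We will often take $E=\bar m$ and use the following symmetry. Suppose that a vector $G(x,y)$ is equivariant under the orthogonal maps that fix $m$. Then $G$ lies in the span of $\bar m$ and $u$, and its two coordinates are functions of $\omega$.

\section{Gaussian smoothing: proof of Theorem~\ref{thm:vb}}

We examine one step, conditionally on $v$ and the past. Put $X=\sqrt d\,\bar m\cdot v$ and $\tilde X=1+|X|$, and assume $|X|\le d^{1/4}$. The function $\phi_t$ is scale invariant and the step size is arbitrary, so we may rescale until $|m|^2+d\sigma^2=d$.

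Write $\theta=m+\sigma\xi$, and let $\xi_\perp$ be the part of $\xi$ orthogonal to $m$. Then $|\theta|\ge\max(\sigma|\xi_\perp|,|m||\xi_\perp|/|\xi|)$, so $\||\theta|^{-1}\|_p\lesssim d^{-1/2}$. The new iterate is proportional to $\bar m+\gamma G$ for some real $\gamma$, where
\[
G=-\E_\theta\Big[\partial_z\varphi(y,\bt\cdot x)\,\frac{x-(\bt\cdot x)\bt}{|\theta|}\Big]=G_1\bar m+G_2u,\qquad|G|\lesssim\frac{|x|}{\sqrt d}.
\]

\paragraph{The noise is of order one.}
We have $\E_0[G\cdot x\mid y]=-(d-1)\varphi_1(y)\E|\theta|^{-1}$, and $\E|\theta|^{-1}\ge d^{-1/2}$. So $\E_0|G\cdot x|\gtrsim\sqrt d$. As $G\cdot x=G_1\,\bar m\cdot x+G_2R$, this gives $\E_0G_2^2\gtrsim1$. Lemma~\ref{lem:proj} gives $\E_vG_2^2\gtrsim1$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:noise}
\E_v\big[G_2^2/(1+|G|)^2\big]\gtrsim1.
\end{equation}

\paragraph{The signal is small.}
Let $\varphi_j(y)$ be the Hermite coefficients of $\varphi(y,\cdot)-\varphi(y,0)$. They are uniformly bounded. For fixed $\theta$ and $c=\bt\cdot v\in(-1,1)$,
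\[
\E_v[\varphi(y,\bt\cdot x)-\varphi(y,0)]=\sum_jc^j\,\E[\varphi_j\zeta_j],
\]
and the terms with $1\le j<k$ vanish. Hence $|\E_v\nabla\phi_t(\theta)|\lesssim|c|^{k-1}/|\theta|$ when $|c|\le1/2$. The same bound holds when $|c|>1/2$, because $\partial_z\varphi$ is bounded. Averaging over $\theta$, and putting $W=\sqrt d\,u\cdot v$, we get
\begin{equation}\label{eq:signal}
|\E_v[G_2W]|\le\sqrt d\,|\E_vG|\lesssim\tilde X^{k-1}d^{-(k-1)/2}.
\end{equation}

\paragraph{A moment bound.}
The new value of $X$ is $X'=\pm(X\cos\chi+W\sin\chi)$, where $(\cos\chi,\sin\chi)$ is proportional to $(1+\gamma G_1,\gamma G_2)$ and $\cos\chi\ge0$. Let $\tilde\gamma=\min(|\gamma|,1)$. Treating $|\gamma G|\le1/2$ and $|\gamma G|>1/2$ separately gives
\[
\frac{\tilde\gamma|G_2|}{1+|G|}\le|\sin\chi|\le2\tilde\gamma(1+|G|),\qquad|\sin\chi-\gamma G_2|\le6\gamma^2|G|^2 .
\]
With \eqref{eq:signal}, this yields $|\E_v[W\sin\chi]|\lesssim\tilde\gamma^2+\tilde\gamma\tilde X^{k-1}d^{-(k-1)/2}$; for $|\gamma|\ge1$ the bound is trivial. For a fixed integer $p\ge1$, the binomial formula gives
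\[
X'^{2p}\le X^{2p}(1-\sin^2\chi)+2pX^{2p-1}W\sin\chi+C\tilde X^{2p-1}(1+|W|)^{2p}\sin^2\chi .
\]
Take expectations, use \eqref{eq:noise}, and maximize over $\tilde\gamma$. For some $c_1>0$,
\[
\E_vX'^{2p}-X^{2p}\le C-c_1\tilde\gamma^2\tilde X^{2p}+C\tilde\gamma\tilde X^{2p+k-2}d^{-(k-1)/2}\lesssim1+\tilde X^{2p+2k-4}d^{-(k-1)}.
\]
Choose $0<a<\min(1/4,\varepsilon/(2k))$ and stop when $|X|>d^a$. We have $\E X_0^{2p}\lesssim1$. By Markov's inequality, the probability of stopping by time $n=d^{k-1-\varepsilon}$ is at most $Cn(d^{-2pa}+d^{a(2k-4)-(k-1)})$. This tends to zero when $p$ is large. \qed

\section{One step of Expectation Propagation}

\subsection{The update equations}

Differentiating under the integral gives $\E_h\theta-m=\sigma^2\nabla_m\log\E_qf_t$, which is \eqref{eq:mean}. Since $f_t$ is scale invariant, $\int f_t(\theta)a^dq(a\theta)\,d\theta$ does not depend on $a>0$. Its derivative at $a=1$ gives $\E_h[\theta\cdot(\theta-m)]=d\sigma^2$. The same identity holds under $q$, and hence under $(1-\eta)q+\eta h$. The new parameters therefore satisfy $|m'|^2+d\sigma'^2=d\sigma^2+m\cdot m'$, which is \eqref{eq:var}. Summing over steps,
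\begin{equation}\label{eq:telescope}
\sigma_t^2=1-\frac1{2d}\Big(|m_t|^2-|m_0|^2+\sum_{i<t}|m_{i+1}-m_i|^2\Big).
\end{equation}

\subsection{Moments of the increment}

\begin{lem}\label{lem:step}
Suppose $|\sigma^2-1|\le d^{-1/3}$ and $|m|\le d^{1/4}\log d$. Put $s=m\cdot v$, $\rho=|m|^2/\sqrt d$ and $\Phi=F(\rho)+d^{-1/2}$. There is a random vector $\Delta$, equal to the EP increment of $m$ with probability $1-O(d^{-10k})$, such that under $\PP_v$:
\begin{enumerate}
\item[(a)] $|N\,\E\Delta-\eta F(s)v|\lesssim d^{-1/5}(1+|F(s)|)$.
\item[(b)] $\|e\cdot\Delta\|_4^2\lesssim\Phi/(N\sqrt d)$ for every unit vector $e$, and hence $\||\Delta|\|_4^2\lesssim\sqrt d\,\Phi/N$. Also $|\Delta|^2\le d^{0.6}/N$ always.
\end{enumerate}
If moreover $|s|\le S$, $\rho\le M$ and $|m|\ge\frac12\log d$, with $S$ and $M$ fixed, then:
\begin{enumerate}
\item[(c)] $\E|\Delta|^2=(\eta^2+o(1))\sqrt d\,F(\rho)/N$ and $\E(v\cdot\Delta)^2\gtrsim F(\rho)/(N\sqrt d)$.
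\item[(d)] For even $k$, $N\,\E[v\cdot\Delta]=(\eta+o(1))F(s)+O(d^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $\sigma=1$. Indeed, rescaling multiplies the increment by $\sigma$ and changes $F(s)$ and $F(\rho)$ by factors $1+O(d^{-1/3})$. With $\theta=m+\xi$, the increment is $\eta D/Z$, where $Z=\E_\xi L_{\bt}$ and $D=\E_\xi[\xi L_{\bt}]$. Let $\Pi_j(x)=\E_\xi H_j(\bt\cdot x)$. Its gradient in $m$ is $\nabla\Pi_j=\E_\xi[\xi H_j(\bt\cdot x)]$. Both lie in the $j$th Hermite chaos in $x$.

\paragraph{Step 1: sizes of the Hermite terms.}
Let $\theta'=m+\xi'$ be an independent copy of $\theta$, and put $c=\bt\cdot\bt'$ and $\lambda=(1+\rho)/\sqrt d$. The following estimates hold in every fixed $L^p$. First,
\[
|\theta|^{\pm1}=d^{\pm1/2}(1+O(\lambda)),\qquad(e\cdot\bt)^2=O\big((1+|m|^2)/d\big)=O(\lambda).
\]
Next, $\theta\cdot\theta'=|m|^2+m\cdot\xi+|\theta|g'$, with $g'$ standard normal and independent of $\xi$. The variable $m\cdot\xi/\sqrt d+g'$ is centered normal with variance $1+O(\lambda)$. Therefore
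\begin{equation}\label{eq:c}
\sqrt d\,c=\rho+g+O((1+\rho)\lambda),\qquad\text{and in particular }c=O(\lambda).
\end{equation}
Let $\partial$ and $\partial'$ be the derivatives in direction $e$ with respect to $\theta$ and $\theta'$. Hermite orthogonality gives
\[
\E\Pi_j^2=\E c^j,\qquad\E(e\cdot\nabla\Pi_j)^2=\E\big[jc^{j-1}\partial\partial'c+j(j-1)c^{j-2}\,\partial c\,\partial'c\big].
\]
Here $\partial c=e\cdot(\bt'-c\bt)/|\theta|$, and
\[
\partial\partial'c=\frac{1-(e\cdot\bt)^2-(e\cdot\bt')^2+c\,(e\cdot\bt)(e\cdot\bt')}{|\theta||\theta'|}=\frac{1+O(\lambda)}d .
\]
The product $\partial c\,\partial'c$ is $O((1+|m|^2)/d^2)$. Its sum over an orthonormal basis is $(c^3-c)/(|\theta||\theta'|)=O(\lambda/d)$. Note also that $\lambda^k\lesssim(\lambda F(\rho)+d^{-1/2})\sqrt d/N$. With \eqref{eq:c}, we obtain for each fixed $j\ge k$
\begin{gather}
\E\Pi_j^2\lesssim\lambda^k,\qquad\E(e\cdot\nabla\Pi_j)^2\lesssim\frac{\Phi}{N\sqrt d},\label{eq:sizes}\\
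\beta_j\E|\nabla\Pi_j|^2=\frac{\sqrt d}N\Big[\mathbf 1_{j=k}F(\rho)+O\big(\lambda F(\rho)+d^{-1/2}\big)\Big].\label{eq:norm}
\end{gather}

\paragraph{Step 2: truncation.}
Cram\'er's inequality $|H_j(z)|\le1.09\,e^{z^2/4}$ bounds all the $|\zeta_j(y)|$ by one integrable function, $1.09\,\E[e^{z^2/4}\mid y]$. The variable $1-c^2$ is a non-central $\chi^2_{d-1}$ variable divided by $|\theta'|^2$, so its negative moments of any fixed order are bounded. For fixed $J$, Cauchy--Schwarz then gives
\[
\sum_{j>J}\E\big(|\Pi_j|+|\nabla\Pi_j|\big)\lesssim\Big(\sum_{j>J}j^2\,\E\big[(1+|\xi||\xi'|)|c|^j\big]\Big)^{1/2}\lesssim(d\lambda^J)^{1/2}.
\]
It follows that $Z=1+\sum_{j\ge k}\zeta_j\Pi_j$ and $D=\sum_{j\ge k}\zeta_j\nabla\Pi_j$ almost surely. To see this, expand $\min(\ell,n)$ in $L^2$ and let $n\to\infty$, using the two bounds above for dominated convergence. Let $Z_J$ and $D_J$ be the sums up to degree $J$. By Markov's inequality, we can fix $J$ so that both tails are at most $d^{-10k}$ with probability $1-O(d^{-10k})$.

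All $L^p$ norms of a Gaussian polynomial of fixed degree are comparable, and $\|\zeta_j\|_p\le\|H_j\|_p$. Put $Q=(Z_J-1)D_J$. By H\"older's inequality and \eqref{eq:sizes}, under both $\PP_0$ and $\PP_v$,
\begin{equation}\label{eq:Lp}
\|Z_J-1\|_p^2\lesssim\lambda^k,\qquad\|e\cdot D_J\|_p^2\lesssim\frac{\Phi}{N\sqrt d},\qquad\|e\cdot Q\|_p^2\lesssim\frac{(1+\rho)^k\,\Phi}{N^2\sqrt d}.
\end{equation}
So with probability $1-O(d^{-10k})$ the tail bounds hold, $|Z_J-1|\le d^{0.001}N^{-1/2}$, and $|D_J|\le d^{0.251}N^{-1/2}$. Let $\Delta$ be $\eta D/Z$ on this event and $0$ elsewhere. The identity $1/Z=1-(Z-1)+(Z-1)^2/Z$ gives
\begin{equation}\label{eq:expansion}
\Delta=\eta(D_J-Q)+\mathcal R,\qquad\||\mathcal R|\|_4\lesssim d^{0.26}N^{-3/2}.
\end{equation}
This bound on $\mathcal R$ is $o((Nd)^{-1/2})$, so $\mathcal R$ is negligible in (b) and (c). After multiplication by $N$ it is $d^{0.26-k/4}$, which is negligible in (a), and in (d) where $k\ge4$. Part (b) now follows from \eqref{eq:Lp}.

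\paragraph{Step 3: the drift.}
By \eqref{eq:mehler},
\[
\E_v[\zeta_j\nabla\Pi_j]=\beta_j\nabla_m\E(\bt\cdot v)^j=j\beta_j\,\E\Big[\frac{(\theta\cdot v)^{j-1}}{|\theta|^j}\,v-\frac{(\theta\cdot v)^j}{|\theta|^{j+2}}\,\theta\Big].
\]
Here $\theta\cdot v$ has the law of $s+g$. The component of the second expectation in any direction is $O(d^{-j/2}(1+|s|)^j(1+|m|)/d)$. Summing over $k\le j\le J$,
\begin{equation}\label{eq:drift}
|N\,\E_vD_J-F(s)v|\lesssim(1+|s|)^{k-1}(1+\rho+|s|)/\sqrt d .
\end{equation}
By \eqref{eq:Lp}, $N|\E_vQ|\le d^{-1/4+o(1)}$. Since $|s|\le d^{1/4}\log d$, this proves (a).

\paragraph{Step 4: the finer estimates.}
Under the additional assumptions, $\Phi=(1+o(1))F(\rho)$ and $\alpha=|s|/|m|=o(1)$. We use Lemma~\ref{lem:proj} with $E=\bar m$. The vectors $D_J$ and $Q$ are equivariant, so their coordinates along $\bar m$ and $u$ are functions of $\omega$.

Under $\PP_0$ the terms of $D_J$ are orthogonal, so \eqref{eq:norm} gives $\E_0|D_J|^2=(1+o(1))\sqrt dF(\rho)/N$. The same holds under $\PP_v$, because the difference is $\E_0[(A-1)|D_J|^2]=o(\sqrt d\,\Phi/N)$. By \eqref{eq:Lp}, $Q$ is negligible in (c). This proves the first part of (c).

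For the second part, write
\[
v\cdot D_J=(\bar m\cdot v)(\bar m\cdot D_J)+(u\cdot v)(u\cdot D_J).
\]
By \eqref{eq:Lp}, the first term has mean square $o(\Phi/(N\sqrt d))$, and $\E_v(u\cdot D_J)^2=(1+o(1))\E_v|D_J|^2$. By the Paley--Zygmund inequality, $(u\cdot D_J)^2\gtrsim\sqrt d\,\Phi/N$ with probability at least some fixed $p_0>0$. With a small enough constant, $(u\cdot v)^2\gtrsim1/d$ with probability at least $1-p_0/2$. Both events hold with probability at least $p_0/2$, which completes (c).

For (d), the error in \eqref{eq:drift} is now $O(d^{-1/2})$, so it remains to bound $\E_v[v\cdot Q]$. For even $k$ we have $\Phi\lesssim\rho$, and \eqref{eq:Lp} becomes $\|e\cdot Q\|_2\lesssim|m|/(N\sqrt d)$. Hence
\[
|\E_v[v\cdot Q]|\le\alpha\,\E_v|\bar m\cdot Q|+|\E_0[(u\cdot Q)B]|\lesssim\frac{\alpha|m|}{N\sqrt d}+\frac{|m|}N\cdot\frac{\alpha+d^{-1/4}}{\sqrt d}\lesssim\frac1{N\sqrt d}.\qedhere
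\]
\end{proof}

\section{The EP trajectory: proof of Theorem~\ref{thm:ep}}

We use the following form of the H\'ajek--R\'enyi inequality.

\begin{lem}\label{lem:track}
Let $X_t$ be an adapted process with $X_0>0$. Suppose that, before a bounded stopping time $\tau$, its increments have conditional mean $\mu_t\ge0$ and conditional variance at most $d^{-1/3}\mu_tX_t$. Put $Y_t=X_0+\sum_{i<t}\mu_i$, and suppose $Y_\tau/Y_0\le d^{O(1)}$. Then with high probability $|X_t-Y_t|\le Y_t/\log d$ for all $t\le\tau$.
\end{lem}

\begin{proof}
Stop also at the first violation. The martingale $W_t=\sum_{i<t}(X_{i+1}-X_i-\mu_i)/Y_{i+1}$ has variance at most $2d^{-1/3}\E\sum_i\mu_i/Y_{i+1}\lesssim d^{-1/3}\log d$. Summation by parts gives $|X_t-Y_t|\le2Y_t\max_{i\le t}|W_i|$. Doob's inequality concludes.
\end{proof}

Whenever we apply this lemma, we add a violation of its conclusion to our stopping rules.

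We may assume that $\varepsilon<1$ and $\eta(1+\varepsilon)<1$. We condition on $v$ and assume $|m_0\cdot v|\le d^{-1/4}$, which holds with high probability. We work up to time $\min(T,2n_\star/\eta)$, and we replace each increment by the vector $\Delta$ of Lemma~\ref{lem:step}, keeping \eqref{eq:var}. By \eqref{eq:telescope}, (b) and induction, $|\sigma_t^2-1|\lesssim d^{-0.4}\log d$. So the lemma applies at every step, and the modified chain equals EP with high probability. Moments of increments below are conditional on the past.

For odd $k$, let $\Gamma$ solve $\Gamma'=F(\Gamma)$ with $\Gamma(0)=0$. It blows up at $\tau_\star=\int_0^\infty ds/F(s)$, and we put $M=\Gamma(\eta\tau_\star)+1$. For even $k$ we put $M=1$. Fix a large $S$, and let $t_1$ be the first time at which $|s_t|>S$.

\subsection{The signal outruns the confidence}

We show that, with high probability,
\begin{equation}\label{eq:stage1}
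t_1\le(1+\varepsilon/2)\,n_\star/\eta\qquad\text{and}\qquad\rho_{t_1}\le M .
\end{equation}
Stop when $|s_t|>S$, or $\rho_t>M$, or $|m_t|<\frac12\log d$. The increment of $\rho$ is $(2m\cdot\Delta+|\Delta|^2)/\sqrt d$. By (a), $N|m\cdot\E\Delta|/\sqrt d\lesssim|m|/\sqrt d=o(\rho)$. By (c), the increment therefore has mean $\mu_t=(\eta^2+o(1))F(\rho_t)/N$. By (b), its variance is
\[
O\big(\rho_t\Phi/(Nd)+\Phi^2/N^2\big)=O(\mu_t\rho_t/d).
\]
Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:Y}
\rho_t=(1+o(1))Y_t,\qquad Y_{t+1}-Y_t=(\eta^2+o(1))\frac{F(Y_t)}N,\qquad Y_0=\frac{\log^2d}{\sqrt d}.
\end{equation}
Since $Y_t$ increases, the third stopping rule is not triggered.

\paragraph{Odd $k$.}
For $t\le N\tau_\star/\eta$, equation \eqref{eq:Y} and Gronwall's lemma give $\rho_t=\Gamma(\eta^2t/N)+o(1)<M$. By (a), $s_t$ has drift $(\eta F(s_t)+o(1))/N$. By (b), its martingale part has total variance $O(d^{-1/2})$. Choose $\tau_S<\tau_\star$ with $\Gamma(\tau_S)=S+1$. Doob's inequality and Gronwall's lemma give $s_t=\Gamma(\eta t/N)+o(1)$ until we stop or reach time $N\tau_S/\eta$. So $t_1\le N\tau_S/\eta$ and $s_{t_1}>0$. As $n_\star\sim N\tau_\star$, this proves \eqref{eq:stage1}.

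\paragraph{Even $k$.}
Now $F(0)=0$, and the noise must first push $s_t$ away from zero. Put $b=F'(0)$ and $n_1=\lfloor(1+\varepsilon/3)N\log d/(2\eta b)\rfloor$. Since $\eta(1+\varepsilon)<1$, equation \eqref{eq:Y} gives by induction, for $t\le n_1$,
\[
\log(Y_t/Y_0)=(\eta^2b+o(1))\,t/N,\qquad Y_t=o(1).
\]
So the second stopping rule is not triggered.

Consider $X_t=d^{1/4}s_t/\sqrt{Y_t}$, which is $(1+o(1))\sqrt d\,\bar m_t\cdot v$. Recall that $Y_{t+1}$ is known at time $t$, that $F(s)/s\ge b$, and that $N\ge d^2$. By (b), (c) and (d), the increment $\delta X$ of $X_t$ satisfies
\[
N\,\E\,\delta X=\kappa_tX_t+o(1),\qquad N\,\E(\delta X)^2=V_t\in[c_1,c_2],\qquad\E|\delta X|^3\lesssim N^{-3/2}.
\]
Here $c_1,c_2>0$ are constants, $\kappa_t$ is bounded, and $\kappa_t\ge\kappa-o(1)$ with $\kappa=(\eta-\eta^2/2)b$.

Fix a small $\varepsilon'\in(0,\kappa/3)$. Put $a=4c_2/\varepsilon'$ and $U=a+X^2$. The operator $\mathcal L=\kappa_tX\partial_X+\frac12V_t\partial_X^2$ satisfies
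\begin{align*}
\mathcal L\log U&\ge\Big(2\kappa_t-\frac{2V_t}a\Big)\frac{X^2}U\ge(2\kappa-\varepsilon')\frac{X^2}U,\\
\mathcal L\Big(-\frac1U\Big)&\ge\frac{(2\kappa_t-4V_t/a)X^2+V_t}{U^2}\ge\frac{\min(\kappa,c_1/a)}U .
\end{align*}
So for a large constant $a'$, the function $\Lambda=\log U-a'/U$ has $\mathcal L\Lambda\ge2\kappa-\varepsilon'$ everywhere. Its first three derivatives are bounded. By Taylor's formula, $\Lambda(X_t)$ has drift at least $(2\kappa-2\varepsilon')/N$ per step, and its martingale part has total variance $O(\log d)$.

If we have not stopped by time $n_1$, then outside an event of vanishing probability $\log X_{n_1}^2\ge(2\kappa-3\varepsilon')n_1/N$. Consequently
\[
\log s_{n_1}^2=\log X_{n_1}^2+\log Y_{n_1}-\tfrac12\log d\ge(2\eta b-4\varepsilon')\frac{n_1}N-\log d .
\]
For small $\varepsilon'$ this tends to infinity, which contradicts $|s_{n_1}|\le S$. As $n_\star\sim N\log d/(2b)$, this proves \eqref{eq:stage1}.

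\subsection{The signal blows up}

From now on we use only (a) and (b), whose constants do not depend on $S$. For even $k$ these estimates are unchanged when $v$ is replaced by $-v$, so we may assume $s_{t_1}>S$. Put $m_t^\perp=m_t-s_tv$. Starting at $t_1$, stop at time $T$, or when $s_t<S/2$, or when $|m_t^\perp|^2>4M\sqrt d$.

The increment of $s_t$ has mean $\mu_t=(\eta+o(1))F(s_t)/N$ and variance at most $d^{-1/2+o(1)}/N$. Lemma~\ref{lem:track} gives $s_t=(1+o(1))Y_t$ for a new increasing process $Y_t\ge S$. In particular $s_t$ stays above $S/2$. Moreover $Y_{t+1}-Y_t$ is of order $Y_t^{k-1}/N$, which is $o(Y_t)$. So $Y_t^{2-k}$ falls by at least a constant times $1/N$ at each step. For every $S'$,
\begin{equation}\label{eq:count}
\text{the number of steps with }Y_t\ge S'\text{ is }O(NS'^{\,2-k}).
\end{equation}
For large $S$, this stage therefore lasts at most $\varepsilon n_\star/2$ steps.

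It remains to control $m_t^\perp$. By (a), its total drift is $O(d^{-1/5}\sum_t\mu_t)=O(d^{1/20}\log d)$. By (b), its martingale part has total conditional variance $O(\sqrt d\sum_t\Phi_t/N)$. While $Y_t\le d^{1/4}$ we have $\rho_t\le4M+2$, so $\Phi_t=O(1)$. Afterwards $\Phi_t\le d^{o(1)}$. Applying \eqref{eq:count} with $S'=S$ and $S'=d^{1/4}$ gives
\[
\sum_t\Phi_t/N\lesssim S^{2-k}+o(1).
\]
By Doob's inequality, the martingale part has norm at most $\frac12\sqrt Md^{1/4}$ throughout, except with probability $O(S^{2-k})+o(1)$. Since $|m_{t_1}^\perp|\le\sqrt Md^{1/4}$, the last stopping rule is then not triggered. So we stop at $T\le(1+\varepsilon)n_\star/\eta$, and
\[
1-(\bar m_T\cdot v)^2=\frac{|m_T^\perp|^2}{|m_T|^2}\le\frac{4M}{\log^2d}.
\]
This conclusion does not involve $S$. Letting $S\to\infty$ after $d\to\infty$ completes the proof. \qed

\section{Span algorithms: proof of Theorem~\ref{thm:lb}}

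We split the overlap of the registers with $v$ into a signal part and a noise part. The signal part obeys a differential inequality with rate $F$. The algorithm cannot accumulate the noise part, because what it sees says almost nothing about that noise.

\paragraph{Reduction to frames.}
Condition on the random choices of the algorithm. We construct $d\times r$ matrices $E_t$ with orthonormal columns whose span contains the registers. Given $E_t$, define $\omega_t$ and $u_t$ as in Appendix~A. Suppose that the coordinates of the registers in $E_t$ are determined by $\omega_0,\dots,\omega_{t-1}$. Then $\omega_0,\dots,\omega_t$ determine everything the algorithm is told, and hence the coordinates of the new registers in $(E_t,u_t)$. So we can take $E_{t+1}=(E_t,u_t)O_t^T$, where $O_t$ is an $r\times(r+1)$ matrix with orthonormal rows, determined by $\omega_0,\dots,\omega_t$. With $a_t=E_t^Tv$ and $\nu_t=u_t\cdot v$,
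\[
a_{t+1}=O_t\binom{a_t}{\nu_t}.
\]
The conditional law of $(\omega_t,\nu_t)$ given the past depends only on $a_t$.

Put $\rho_t=\sqrt d\,|a_t|^2$ and $n=\lfloor(1-\varepsilon)n_\star\rfloor$. Fix a large $M$. Let $\tau$ be the first time at which $\rho_t>M$, or $n$ if that is earlier. We must show that $\rho_\tau\le M$ with high probability.

Let $\delta=\log d/\sqrt d$. With high probability $|a_0|\le\sqrt r\,\delta$ and $|\nu_t|\le\delta$ for all $t\le n$, since each of these bounds fails with superpolynomially small probability. Put $\tilde\nu_t=\nu_t\mathbf 1_{|\nu_t|\le\delta}$ and $b_t=\E[\tilde\nu_t\mid a_t,\omega_t]$. Starting from $p_0=e_0=0$, define
\[
p_{t+1}=O_t\binom{p_t}{b_t},\qquad e_{t+1}=O_t\binom{e_t}{\tilde\nu_t-b_t}.
\]
On the event above,
\begin{equation}\label{eq:split}
|a_t|\le|a_0|+|p_t|+|e_t|,\qquad|p_t|^2\le\sum_{i<t}b_i^2 .
\end{equation}

\paragraph{The noise part.}
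Define a second law $\tilde\PP$ for the process $(a_t,\omega_t,\nu_t)$. Under $\tilde\PP$ the $\omega_t$ are drawn independently from their law under $\PP_0$, and $\nu_t$ is drawn from its true conditional law given $(a_t,\omega_t)$. Up to time $t$, the true law has density $\prod_{i<t}A_i$ with respect to $\tilde\PP$, where $A_i$ is the function $A$ of Lemma~\ref{lem:proj} at time $i$.

Under the true law, $\prod_{i<t\wedge\tau}(A_i/\E_0A_i^2)$ is a martingale with mean one. Before $\tau$, Lemma~\ref{lem:proj} gives $\E_0A_i^2\le1+O(1/N)$, and $n\lesssim N\log d$. By Markov's inequality, $\prod_{i<\tau}A_i\le d^{C}$ with probability at least $1-1/d$.

Under $\tilde\PP$, condition on the whole sequence $(\omega_t)$. The matrices $O_t$ become deterministic, and the $\tilde\nu_t-b_t$ remain martingale differences bounded by $2\delta$. A coordinate of $e_t$ is a linear combination of these differences whose squared coefficients sum to at most one. By Azuma's inequality, it exceeds $\delta\log d$ in absolute value with probability at most $2e^{-(\log d)^2/8}$. This still tends to zero after a union bound over times and coordinates and a multiplication by $d^C$. So under the true law, with high probability,
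\begin{equation}\label{eq:e}
|e_t|\le\sqrt r\,\delta\log d\qquad\text{for all }t\le\tau.
\end{equation}

\paragraph{The signal part.}
Let $\E_t$ denote expectation given the past, with $t<\tau$. Up to a superpolynomially small error in $L^2$, $b_t$ equals $B_t/A_t$. The event $A_t\ge1-1/\log d$ thus contributes at most $(1+o(1))\E_0B_t^2$, plus a negligible term, to $\E_tb_t^2$. The complementary event is no more likely under the true law than under $\PP_0$. By Chebyshev's inequality it has probability $O(\log^2d/N)$, and always $b_t^2\le\delta^2$. Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:b}
N\sqrt d\;\E_tb_t^2\le(1+o(1))F(\rho_t)+O(\log^4d/\sqrt d).
\end{equation}
For $\lambda=1/\log d$, the process $\exp\big(\delta^{-2}\sum_{i<t}[\lambda b_i^2-(e^\lambda-1)\E_ib_i^2]\big)$ is a supermartingale. With probability at least $1-1/d$ it never exceeds $d$, and then
\begin{equation}\label{eq:chernoff}
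\sum_{i<t}b_i^2\le(1+o(1))\sum_{i<t}\E_ib_i^2+\delta^2\log^2d\qquad\text{for all }t.
\end{equation}

\paragraph{Conclusion.}
Combine \eqref{eq:split}--\eqref{eq:chernoff}, using $(x+x')^2\le(1+\lambda)x^2+(1+1/\lambda)x'^2$. With high probability, for all $t\le\tau$,
\[
\rho_t\le Y_t:=Y_0+\frac{1+o(1)}N\sum_{i<t}F(\rho_i),\qquad Y_0=\frac{Cr\log^5d}{\sqrt d}=d^{-1/2+o(1)},
\]
where the $o(1)$ is a single deterministic sequence. Since $F$ increases on $[0,\infty)$,
\[
\int_{Y_0}^{Y_\tau}\frac{ds}{F(s)}\le\sum_{t<\tau}\frac{Y_{t+1}-Y_t}{F(Y_t)}\le(1+o(1))\frac nN\le(1-\varepsilon+o(1))\frac{n_\star}N .
\]
On the other hand, if $M$ is large enough, \eqref{eq:nstar} and $Y_0=d^{-1/2+o(1)}$ give $\int_{Y_0}^Mds/F(s)\ge(1-\varepsilon/2)n_\star/N$ for large $d$, whatever the parity of $k$. Hence $\rho_\tau\le Y_\tau<M$. So $\tau=n$, and $|a_t|\le\sqrt M\,d^{-1/4}$ for all $t\le n$. \qed

\end{document}
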